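# Sharp Adaptive Plug-in Estimation of Several Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integrated squared derivatives of a signal in Gaussian white noise can be estimated adaptively, one order at a time. We ask what is lost when the estimates for a finite set of orders must all be computed from one curve. For $l_p$ bodies, $2\le p\le\infty$, and power loss, we find the exact asymptotic risk in the irregular region, among curve estimators whose functionals attain the minimax rates up to subpolynomial factors. The smallest and the largest order lose nothing, and every intermediate order loses an explicit factor. For the orders $0,1,\dots,k$ and smoothness $1<s<9/4$, the factor for the first derivative is $k^{2(s-1)/(4s+1)}$. For an unbounded set of orders the adaptive rate itself is unattainable, except possibly for the smallest order. These lower bounds cover posterior means under every prior. We also find the exact risk when the curve must, in addition, be rate adaptive in mean integrated squared error. The optimal estimator moves weakly significant energy to a lower frequency.

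**Mathematics Subject Classifications:** primary 62G05; secondary 62G20, 62C20

**Key words and phrases:** Adaptive estimation, exact constants, integrated squared derivatives, plug-in property.

**Short title:** Plug-in Estimation of Quadratic Functionals

## 1 Introduction

The integrated squared derivatives of a function are often needed together. Their ratios measure mean frequency and bandwidth, and the asymptotic variance of an efficient estimator of one of them is a multiple of another. It is natural to compute them all from one estimate of the function. We determine the cost of doing so when the smoothness is unknown.

For a single functional, Bickel and Ritov (1988) found the transition between the *regular* region, where the rate is parametric, and the *irregular* region, where it is slower. Donoho and Nussbaum (1990) related the problem to a modulus of continuity. Efromovich (1994) treated adaptation in the regular region, and Efromovich and Low (1996a,b) showed that adaptation has a price in the irregular region. Further adaptive estimators are due to Laurent and Massart (2000), Johnstone (2001), Cai and Low (2006) and Durastanti (2026).

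The closest earlier work is Klemelä (2006). He studied adaptive constants for derivatives of any fixed order over $l_p$ bodies, $2<p<\infty$, and his upper and lower constants agree when $p=4$. His procedure is calibrated to an effective noise level which depends on the order of the derivative. Thus the procedures for different orders disagree on which parts of the data are signal. We ask whether they can be reconciled. Our normalization differs from his, see Section 2.3.3.

Bickel and Ritov (2003) introduced the plug-in property: one curve estimator should be rate optimal and should give efficient estimates of many functionals. Cai, Low and Zhao (2007) found a conflict between global and pointwise risks, and Han (2021) found a limitation of universal plug-in estimators for discrete distributions. We know of no earlier result on the joint adaptive risk of quadratic functionals of several orders.

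We observe
$$y_i=\theta_i+\varepsilon z_i,\qquad i=1,2,\dots,\tag{1}$$
with independent standard Gaussian $z_i$, and $\varepsilon\to0$. The functional of order $\kappa\ge0$ is
$$Q_\kappa(\theta)=\sum_{i\ge1} i^{2\kappa}\theta_i^2 .$$
For every sequence $\hat\theta$, Hölder's inequality gives
$$Q_\kappa(\hat\theta)^{\beta-\alpha}\le Q_\alpha(\hat\theta)^{\beta-\kappa}\,Q_\beta(\hat\theta)^{\kappa-\alpha},\qquad \alpha<\kappa\le\beta. \tag{2}$$
This is the source of the loss. An estimate of $Q_\kappa$ which notices weak signals must sometimes raise a false alarm at $\theta=0$. If the estimate of $Q_\alpha$ stays small on that event, then (2) forces the estimate of $Q_\beta$ to be very large.

Our results concern $l_p$ bodies with $2\le p\le\infty$, and plug-in estimates which attain the minimax rates up to factors $\varepsilon^{-o(1)}$.

1. For every finite set of orders we give a lower bound for the risk of each $Q_\kappa(\hat\theta)$ in its irregular region. We do so both with and without the requirement that $\hat\theta$ be a good estimator of $\theta$.
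2. In each of the two problems, one estimator attains all these bounds, including the constants, and is efficient in the regular regions. It does not use the smoothness, the radius or $p$.
3. For an unbounded set of orders, every order but the smallest misses the adaptive rate by a factor tending to infinity. This factor can grow arbitrarily slowly.

Section 2 contains the estimator, the results and a discussion. Sections 3 and 4 and the Appendices contain the proofs.

We write $\ell=\log\varepsilon^{-1}$ and $\|X\|_{\rho,\theta}=(E_\theta|X|^\rho)^{1/\rho}$, where $1\le\rho<\infty$ is fixed. For a sequence $x$ and a finite set $W$, let $|x|_W=(\sum_{k\in W}x_k^2)^{1/2}$. An estimator is a family indexed by $\varepsilon$.

## 2 Definition of the estimator and results

**Scale of classes.** For $s,L>0$ and $2\le p\le\infty$ let
$$\Theta=\Theta_{s,L,p}=\{\theta:\ \|(i^{s+1/2-1/p}\theta_i)\|_{l_p}^2\le L\}.$$
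All limits are taken for fixed $(s,L,p)$. For $s>\kappa$ define
$$\mathcal R_\kappa(\hat\theta,\Theta)=\sup_{\theta\in\Theta}\|Q_\kappa(\hat\theta)-Q_\kappa(\theta)\|_{\rho,\theta},\qquad \mathcal M_\kappa(\hat\theta,\Theta)=\sup_{\theta\in\Theta}E_\theta Q_\kappa(\hat\theta-\theta).$$
The second risk is the mean integrated squared error for the derivative of order $\kappa$. Put
$$r_s(\kappa)=\frac{4(s-\kappa)}{4s+1},\qquad g_s(\kappa)=\frac{4(s-\kappa)}{2s+1}.$$
The minimax rates of the two risks are $\varepsilon^{\min\{2r_s(\kappa),1\}}$ and $\varepsilon^{g_s(\kappa)}$. Note that $g_s(\kappa)<2r_s(\kappa)$ for $s>\kappa$. The irregular region is $\kappa<s<2\kappa+1/4$, where $2r_s(\kappa)<1$.

**Two problems.** Let $K\subset[0,\infty)$. In *Problem I* we consider the class $\mathcal A_{\rm I}(K)$ of estimators such that
$$\mathcal R_\kappa(\hat\theta,\Theta)\le\varepsilon^{\min\{2r_s(\kappa),1\}-o(1)}\tag{3}$$
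for every $\kappa\in K$ and every body with $s>\kappa$. In *Problem II* we consider the subclass $\mathcal A_{\rm II}(K)$ for which also
$$\mathcal M_\kappa(\hat\theta,\Theta)\le\varepsilon^{g_s(\kappa)-o(1)}\tag{4}$$
for the same orders and bodies. We write $\mathcal A(K)$ for the class in the problem at hand.

**Adaptive factor.** Let $K$ be finite and $\bar\kappa=\max K$. For $\alpha<s$ and $b<2$ define
$$\begin{array}{lll}
\text{Problem I:}& a_s(\alpha)=\min\{2r_s(\alpha),1\},& D(b)=\rho(1-b)_+,\\[2pt]
\text{Problem II:}& a_s(\alpha)=\max\{\min\{2r_s(\alpha),1\},\,g_s(\alpha)\},& D(b)=\max\{\rho(1-b),\,2-b\}.
\end{array}$$
Roughly, $\varepsilon^{a_s(\alpha)}$ is the largest spurious contribution to $Q_\alpha(\hat\theta)$ which is tolerated on $\Theta$. At $\theta=0$, an error of size $\varepsilon^b$ is tolerated with probability $\varepsilon^{D(b)}$. For $\kappa\in K$ and $s>\kappa$ let
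$$m_s(\kappa)=\max_{\alpha\in K,\ \alpha<\kappa}\frac{(a_s(\alpha)-2r_s(\kappa))_+}{\kappa-\alpha},\tag{5}$$
with $m_s(\min K)=0$, and
$$b_s(\kappa)=2r_s(\kappa)-(\bar\kappa-\kappa)m_s(\kappa),\qquad d_s(\kappa)=D(b_s(\kappa)).\tag{6}$$
These functions are continuous in $s$. Since $a_s\le2r_s$,
$$m_s(\kappa)\le\frac8{4s+1},\qquad b_s(\kappa)\ge2r_s(\bar\kappa)\ge-8\bar\kappa.\tag{7}$$

### 2.1 Definition of the estimator

We divide the frequencies into blocks. A block is kept if the evidence for a signal is strong, moved if it is moderate, and deleted otherwise.

**Grid.** Let $\varepsilon$ be small and $w=\lceil\sqrt{\log\ell}\,\rceil$. For $j\ge0$ put
$$n_j=\lceil\exp(\sqrt\ell+j/w)\rceil,\qquad B_j=\{n_j,\dots,n_{j+1}-1\},\qquad \sigma_j=\varepsilon^2\sqrt{2|B_j|}.$$
Let $J$ be the largest $j$ with $n_j<\varepsilon^{-4}$. For $j\le J$ define $s_j>0$ by $n_j=\varepsilon^{-4/(4s_j+1)}$.

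**Preliminary estimator.** Separately in each block, put for $k\in B_j$
$$S_k=\sum_{i=n_j}^k(y_i^2-\varepsilon^2),\qquad \bar S_k=\max\{0,S_{n_j},\dots,S_k\},\qquad \tilde\theta_k=\operatorname{sign}(y_k)(\bar S_k-\bar S_{k-1})^{1/2},$$
starting from $\bar S_{n_j-1}=0$. Let $V_j(\alpha)=\sum_{i\in B_j}i^{2\alpha}\tilde\theta_i^2$.

**Thresholds.** Let
$$x_j=\sigma_j^{-1}\sum_{i\in B_j}(y_i^2-\varepsilon^2),\qquad W_j=\{k\ge0:|k-j|\le2w^2\},\qquad T_j=|x|_{W_j},$$
and $\lambda(d)=\sqrt{2\ell}\,(\sqrt d+1/w)$. Slowly growing geometric blocks were used by Cavalier and Tsybakov (2001). Judging a block by a larger neighbourhood follows Cai and Silverman (2001).

Let $\kappa_j$ be the smallest $\kappa\in K$ with $s_j\le2\kappa+1/4+\ell^{-1/2}$. Call block $j$ *movable* if $\kappa_j$ exists, $\kappa_j<s_j$, and
$$M_j:=\big\lceil \varepsilon^{-m_{s_j}(\kappa_j)/2}\,e^{\sqrt\ell}\big\rceil\le n_j .$$
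A block $j\le J$ is

- *kept* if $T_j>\lambda(D(2r_{s_j}(\bar\kappa)))$;
- *moved* if it is movable, it is not kept, and $T_j>\lambda(d_{s_j}(\kappa_j))$;
- *deleted* otherwise.

By (7), all these thresholds are at most $\lambda(w)$ for small $\varepsilon$.

**Adaptive estimator.** Let $\check\theta_i=y_i$ for $i<n_0$, let $\check\theta_i=\tilde\theta_i$ on kept blocks, and let $\check\theta_i=0$ elsewhere. Define
$$\theta_i^*=\operatorname{sign}(y_i)\Big(\check\theta_i^2+\sum_{j\text{ moved},\ M_j=i}M_j^{-2\kappa_j}V_j(\kappa_j)\Big)^{1/2}.\tag{8}$$
Thus a moved block is replaced by energy at the single frequency $M_j$, with the same value of $Q_{\kappa_j}$. The estimator depends only on $\varepsilon$, $K$, $\rho$ and the choice of the problem.

### 2.2 Results

For $s>\kappa$ write $r=r_s(\kappa)$ and $u=p/2$. For $p<\infty$ let
$$\nu=\frac{4\kappa+1}{u(2s+2\kappa+1)-4\kappa-1},\qquad H=\frac{\mathrm B(1-(u-1)\nu,\ 1+\nu)}{4\kappa+1},$$
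where $\mathrm B$ is the beta function. For $p=\infty$ let $H=(4\kappa+1)^{-1}+(2s-2\kappa)^{-1}$ and $1/u=0$. Define
$$c_{\kappa,s,p}=H\,(rH)^{-r/2}\,((1-r)H)^{-(1-r)/u}.\tag{9}$$
The rate and the normalizing factor are
$$\psi=(\varepsilon^2\sqrt\ell)^r,\qquad \Psi(d)=c_{\kappa,s,p}\,L^{1-r}\big(2\varepsilon^2\sqrt{d\,\ell}\big)^r .$$

**Theorem 1** *Let $K$ be finite, $\kappa\in K$ and $\Theta=\Theta_{s,L,p}$ with $2\le p\le\infty$. Assume $\kappa<s<2\kappa+1/4$ in Problem I and $\kappa<s\le2\kappa+1/4$ in Problem II. Then*
$$\limsup_{\varepsilon\to0}\frac{\mathcal R_\kappa(\theta^*,\Theta)}{\Psi(d_s(\kappa))}\le1,\tag{10}$$
*and every $\hat\theta\in\mathcal A(K)$ satisfies*
$$\liminf_{\varepsilon\to0}\frac{\mathcal R_\kappa(\hat\theta,\Theta)}{\Psi(d_s(\kappa))}\ge1.\tag{11}$$

The next theorem covers the regular region and shows that $\theta^*$ belongs to the class in which it is optimal.

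**Theorem 2** *Let $K$ be finite. Then $\theta^*\in\mathcal A(K)$. If $\kappa\in K$ and $s>2\kappa+1/4$, then*
$$\sup_{\theta\in\Theta}\Big\|Q_\kappa(\theta^*)-Q_\kappa(\theta)-2\varepsilon\sum_{i\ge1}i^{2\kappa}\theta_iz_i\Big\|_{\rho,\theta}=o(\varepsilon).\tag{12}$$
*In Problem II, $\mathcal M_\kappa(\theta^*,\Theta)=O(\varepsilon^{g_s(\kappa)})$ for all $\kappa\in K$ and $s>\kappa$.*

The linear term in (12) is Gaussian with the efficient variance $4\varepsilon^2Q_{2\kappa}(\theta)$.

**Theorem 3** *Let $\kappa<s<2\kappa+1/4$ in (i) and (ii).*

*(i) Let $0\le\alpha<\kappa<\beta$, $d>0$ and $a=\min\{2r_s(\alpha),1\}$. Suppose that on one body $\mathcal R_\alpha(\hat\theta,\Theta)\le\varepsilon^{a-o(1)}$ and $\mathcal R_\kappa(\hat\theta,\Theta)\le(1+o(1))\Psi(d)$. Then*
$$\|Q_\beta(\hat\theta)\|_{\rho,0}\ge\varepsilon^{\,b+d/\rho+o(1)},\qquad\text{where}\quad b=2r-\frac{\beta-\kappa}{\kappa-\alpha}(a-2r).\tag{13}$$

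*(ii) Let $K$ be unbounded and $\hat\theta\in\mathcal A_{\rm I}(K)$. If $\kappa\in K$ is not the smallest element of $K$, then $\mathcal R_\kappa(\hat\theta,\Theta)/\psi\to\infty$.*

*(iii) For every $\omega_\varepsilon\to\infty$ there is $\hat\theta\in\mathcal A_{\rm II}([0,\infty))$ such that $\mathcal R_\kappa(\hat\theta,\Theta)=o(\omega_\varepsilon\psi)$ for all $\kappa\ge0$ and all bodies with $\kappa<s\le2\kappa+1/4$.*

### 2.3 Discussion

#### 2.3.1 Size of the loss

Consider Problem I and put $\phi(\kappa)=(1-2r_s(\kappa))_+$. If $\kappa$ is the smallest or the largest element of $K$, then $d_s(\kappa)=\rho\phi(\kappa)$, as for $K=\{\kappa\}$. In particular, two orders can be combined without loss. If $\kappa$ is an intermediate element with predecessor $\kappa^-$, the convexity of $\phi$ gives
$$d_s(\kappa)=\rho\Big[\phi(\kappa)+\frac{\bar\kappa-\kappa}{\kappa-\kappa^-}\big(\phi(\kappa)-\phi(\kappa^-)\big)\Big].$$
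This exceeds $\rho\phi(\kappa)$ throughout the irregular region.

For $K=\{0,1,\dots,k\}$ and $1<s<9/4$ we get $d_s(1)=k\rho\phi(1)$. The risk for $Q_1$ is therefore multiplied by $k^{2(s-1)/(4s+1)}$.

Avoiding this factor has a polynomial cost. Suppose that on one such body $Q_0(\hat\theta)$ has risk at most $\varepsilon^{1-o(1)}$, and $Q_1(\hat\theta)$ attains the constant for $K=\{1\}$. Then (13) gives
$$\|Q_k(\hat\theta)\|_{\rho,0}\ge\varepsilon^{1-(k-1)(9-4s)/(4s+1)+o(1)},\qquad k\ge2.$$
If $s<17/12$, the risk of $Q_3(\hat\theta)$ at the zero signal tends to infinity.

The lower bounds of Problem I also apply to Bayes procedures. Under any prior, even a data-dependent one, the posterior mean of $Q_\kappa$ is $Q_\kappa(\hat\theta)$ with $\hat\theta_i^2=E(\theta_i^2\mid y)$. By Theorem 3(ii), no prior makes the posterior means of all integrated squared derivatives attain the adaptive rates.

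#### 2.3.2 The elbow

In Problem II even one order can have a cost. For $K=\{0\}$, $\rho=2$ and $s<1/4$, the optimal risk is $(1-4s)^{-2s/(4s+1)}$ times that of Problem I. At $s=1/4$ it is asymptotic to $c_{0,1/4,p}\sqrt{2L}\,\varepsilon\ell^{1/4}$. In contrast, the estimator of Efromovich (1994) loses only an arbitrarily slowly growing factor at this point. We do not claim that $\theta^*$ is optimal at the elbow in Problem I.

#### 2.3.3 Normalizing factor and the modulus of continuity

Let $\Omega_L(\gamma)$ be the supremum of $\int_0^\infty x^{2\kappa}f(x)\,dx$ over $f\ge0$ such that
$$\int_0^\infty f^2\le\gamma^2,\qquad \|x^{2s+1}f\|_{L^u(dx/x)}\le L .$$
This is a continuous form of the modulus of Donoho and Nussbaum (1990). Extremal problems of this kind are also standard in signal detection, see Ingster and Suslina (2000). We include the solution for completeness.

**Theorem 4** *For $s>\kappa$ and $2\le p\le\infty$ we have $\Omega_L(\gamma)=c_{\kappa,s,p}L^{1-r}\gamma^r$, and a continuous function attains the supremum.*

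Thus $\Psi(d)$ is the modulus at the effective noise $2\varepsilon^2\sqrt{d\ell}$. For $p=4$, (9) is the constant of Klemelä (2006).

In the preprint of that article dated March 17, 2005, the effective noise has order $\varepsilon^2\ell$. Theorem 1 with $K=\{\kappa\}$ shows that this is too large. The order $\varepsilon^2\sqrt\ell$ agrees with Efromovich and Low (1996a) and Cai and Low (2006). The reason is that the quadratic statistics have Gaussian rather than exponential tails in the relevant range. We use none of the risk bounds of that preprint.

#### 2.3.4 Moving energy is necessary

The least favourable signals have frequencies of order
$$N=(\varepsilon^2\sqrt\ell)^{-2/(4s+1)}.$$
The threshold for keeping such frequencies corresponds to $\bar d=D(2r_s(\bar\kappa))$. To beat $\Psi(\bar d)$, an estimator must report energy at much lower frequencies, where the signal has none.

**Theorem 5** *Under the assumptions of Theorem 1, let $\hat\theta\in\mathcal A(K)$ and $\limsup\mathcal R_\kappa(\hat\theta,\Theta)/\Psi(\bar d)<1$. Then there is $h>0$ such that, for all small $\varepsilon$, some $\theta\in\Theta$ vanishing for $i<hN$ satisfies*
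$$P_\theta\Big(\sum_{i\le N^{1-h}}i^{2\kappa}\hat\theta_i^2\ge h\psi\Big)\ge h .$$

## 3 Proof of Theorem 4

The transformations $f\mapsto Af(\cdot/t)$ show that $\Omega_L(\gamma)=\Omega_1(1)L^{1-r}\gamma^r$. It is enough to solve the problem for one pair $(\gamma,L)$.

Let $u<\infty$ and $q=u(2s+1)-1$. For each $x>0$ let $f_0(x)$ maximize
$$x^{2\kappa}f-f^2/2-x^qf^u/u$$
over $f\ge0$. Write $f_0=x^{2\kappa}v$. Where $v>0$, stationarity reads
$$x^{4\kappa+1}=(1-v)^\nu v^{-(u-1)\nu}.$$
So $v$ decreases continuously from 1 to 0. Also $s>\kappa$ gives $(u-1)\nu<1$. Integration over the level sets of $v$ yields
$$\int x^{4\kappa}v^k\,dx=\frac{k\,\mathrm B(k-(u-1)\nu,1+\nu)}{4\kappa+1},\qquad k=1,2 .$$
Hence $\int x^{2\kappa}f_0=H$ and
$$\int f_0^2=\frac{2(1-(u-1)\nu)}{2-(u-2)\nu}\,H=rH.$$
By stationarity, $\int x^qf_0^u=\int(x^{2\kappa}f_0-f_0^2)=(1-r)H$. Integrating the pointwise maximality shows that $f_0$ is extremal for $\gamma^2=rH$ and $L^u=(1-r)H$. This gives (9).

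For $u=\infty$, the function $f_0=\min\{x^{2\kappa},x^{-2s-1}\}$ maximizes $x^{2\kappa}f-f^2/2$ over $0\le f\le x^{-2s-1}$. Direct integration gives $\int x^{2\kappa}f_0=H$ and $\int f_0^2=rH$. So $f_0$ is extremal for $\gamma^2=rH$ and $L=1$. □

## 4 Proof of Theorem 1

Fix $\kappa\in K$ and a body with $s>\kappa$, and let $\varepsilon$ be small. Constants $C$ and terms $o(\cdot)$ are uniform in $\theta\in\Theta$ and in the block index. We abbreviate $\|\cdot\|_{\rho,\theta}$ to $\|\cdot\|_\rho$. Note that
$$\psi=N^{2(\kappa-s)}=\varepsilon^2\sqrt\ell\,N^{2\kappa+1/2}.$$
We have $n_{j+1}\sim n_j$, $|B_j|\sim n_j/w$, $J\le4w\ell$ and $e^{Cw}=\ell^{o(1)}$. Moreover, $\min_j|B_j|$ exceeds every power of $\ell$.

### 4.1 Preliminary lemmas

Define
$$\tau_j=\sum_{i\in B_j}\theta_i^2,\qquad q_j=\sum_{i\in B_j}i^{2\kappa}\theta_i^2,\qquad \mu_j=\frac{\tau_j}{\sigma_j},\qquad \xi_j=\frac{\sum_{i\in B_j}(z_i^2-1)}{\sqrt{2|B_j|}}.$$
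Let $n_{j_0}\le N<n_{j_0+1}$ and $j_1=j_0+3w^2$. Then $w^2<j_0$ and $j_1<J$. Call $j$ *low* if $j<j_0-w^2$, *central* if $|j-j_0|\le w^2$, and *far* if $j_1<j\le J$.

**Lemma 6**

*(i) $\sum_{i\ge n}i^{2\alpha}\theta_i^2\le Cn^{2(\alpha-s)}$ for fixed $0\le\alpha<s$.*

*(ii) $\mu_j\le C\sqrt{w\ell}\,(N/n_j)^{2s+1/2}$.*

*(iii) $n_j^{2\alpha}\sigma_j\le\varepsilon^{2r_{s_j}(\alpha)}$ for $j\le J$ and $\alpha\ge0$, and*
$$\sum_{j\le k}n_j^{2\kappa}\sigma_j\le Cw\,\ell^{-1/2}\psi\,e^{(2\kappa+1/2)(k-j_0)/w}.$$

*(iv) $s_j\ge s$ for $j\le j_1$, and $s_j=s+O(\ell^{-1}\log\ell)$ for central $j$.*

*Proof.* For (i), apply Hölder's inequality with weights $1/i$ to the product of $i^{2s+1}\theta_i^2$ and $i^{2(\alpha-s)}$. Item (ii) follows from (i) with $\alpha=0$. Item (iii) follows from $\sigma_j\le\varepsilon^2\sqrt{n_j}$ and a geometric sum. For (iv), use $N=\varepsilon^{-4/(4s+1)}\ell^{-1/(4s+1)}$ and $w=o(\log\ell)$. □

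For $k\in B_j$ let $F_k=\sum_{i=n_j}^k\theta_i^2$, and put $\Delta_j=\max_{k\in B_j}|S_k-F_k|$.

**Lemma 7** *We have $|\tilde\theta_i|\le|y_i|$ and, for $\alpha\ge0$,*
$$\Big|V_j(\alpha)-\sum_{i\in B_j}i^{2\alpha}\theta_i^2\Big|\le2n_{j+1}^{2\alpha}\Delta_j,\qquad \sum_{i\in B_j}(\tilde\theta_i-y_i)^2\le\varepsilon^2|B_j| .$$

*Proof.* First, $\tilde\theta_k^2=(S_k-\bar S_{k-1})_+\le y_k^2$. Since $F_k$ is nonnegative and nondecreasing, $|\bar S_k-F_k|\le\Delta_j$. Summation by parts gives the first displayed bound. Finally $(\tilde\theta_i-y_i)^2\le y_i^2-\tilde\theta_i^2$, and the second bound follows from $\bar S_k\ge S_k$ at the end of the block. □

### 4.2 Technical lemmas

Let $G$ be the event that for all $j\le J+2w^2$ and $k\in B_j$,
$$\Big|\sum_{i=n_j}^k(z_i^2-1)\Big|\le\ell\sqrt{2|B_j|},\qquad \Big|\sum_{i=n_j}^k\theta_iz_i\Big|\le\ell\sqrt{\tau_j}.$$
For $|t|\le1/4$ we have $\log Ee^{t(z_1^2-1)}\le t^2+C|t|^3$. As the blocks are long, every finitely supported unit vector $v$ satisfies
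$$\log E\exp\Big(t\sum_kv_k\xi_k\Big)\le t^2/2+1,\qquad |t|\le\ell.\tag{14}$$
The inequalities of Doob and Rosenthal give
$$\|\xi_j\|_\rho\le C,\qquad \|\Delta_j\|_\rho\le C(\sigma_j+\varepsilon\sqrt{\tau_j}).\tag{15}$$

**Lemma 8** *We have $P_\theta(G^c)\le e^{-\ell^2/3}$. On $G$, for $j\le J+2w^2$ and $\alpha\in K$,*
$$|x_j-\mu_j-\xi_j|\le(1+\mu_j)/\ell,\qquad V_j(\alpha)\le Cn_j^{2\alpha}\sigma_j(\mu_j+\ell).\tag{16}$$
*On $G$, every block $j\le J$ which is not kept satisfies*
$$\mu_j\le C\sqrt{w\ell}+2|\xi_j|\le3\ell.\tag{17}$$

*Proof.* By Doob's inequality for exponential submartingales and (14), the conditions defining $G$ fail in a given block with probability at most $Ce^{-\ell^2/2}$. Sum over the blocks.

On $G$, the cross term $2\varepsilon\sum\theta_iz_i$ in $S_k$ has absolute value at most
$$2\ell\varepsilon\sqrt{\tau_j}=2\ell\sigma_j\sqrt{\mu_j}\,(2|B_j|)^{-1/4}\le\sigma_j(1+\mu_j)/\ell .$$
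Together with Lemma 7 this proves (16). If block $j$ is not kept, then $|x_j|\le T_j\le\lambda(w)$, and (17) follows from (16) and $|\xi_j|\le\ell$. □

Since $M_j\le n_j$ for moved blocks,
$$Q_\kappa(\theta^*)\le Q_{\bar\kappa}(\theta^*)\le\sum_{i<n_{J+1}}i^{2\bar\kappa}y_i^2.$$
Each moment of the last sum is bounded by a power of $\varepsilon^{-1}$. By the Cauchy–Schwarz inequality, $G^c$ contributes less than any power of $\varepsilon$ to the risks of $\theta^*$. We may therefore work on $G$.

**Lemma 9** *For far $j$ and $0\le d\le w$,*
$$P_\theta(G,\ T_j>\lambda(d))\le\varepsilon^de^{-\ell/(5w^2)}.$$

*Proof.* Every $k\in W_j$ exceeds $j_0+w^2$. Lemma 6(ii) gives
$$|\mu|_{W_j}\le Cw^{3/2}e^{-w/2}\sqrt\ell=o(\sqrt\ell/w).$$
By (16), $T_j\le|\xi|_{W_j}+o(\sqrt\ell/w)$ on $G$. Take an $\ell^{-1}$-net of the unit sphere of $\mathbf R^{W_j}$ with at most $(3\ell)^{4w^2+1}$ points. On the event in question, some point $v$ of the net satisfies
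$$\sum_k v_k\xi_k\ge t:=\sqrt{2\ell}\,\big(\sqrt d+1/(2w)\big).$$
By (14), this has probability at most $(3\ell)^{4w^2+1}e^{1-t^2/2}$. Finally, $t^2/2\ge d\ell+\ell/(4w^2)$. □

### 4.3 Lemmas for the upper bound

Let $Y_j$ be the contribution of block $j$ to $Q_\kappa(\theta^*)$. It equals $V_j(\kappa)$ for a kept block, $V_j(\kappa_j)M_j^{2(\kappa-\kappa_j)}$ for a moved block, and zero for a deleted block.

Call a block *exact* if it is kept, or moved with $\kappa_j=\kappa$. Then $Y_j=V_j(\kappa)$. Let $\mathcal U$ be the set of moved blocks with $j\le j_1$ and $\kappa_j>\kappa$. Since $M_j\le n_j$,
$$0\le Y_j\le V_j(\kappa)\qquad\text{for } j\le j_1,\ j\notin\mathcal U.\tag{18}$$
The spurious energy and the lost energy are bounded by
$$Z=\sum_{j\text{ far}}Y_j+\sum_{j\in\mathcal U}Y_j,\qquad X=\sum_{j\le j_0+w^2,\ j\text{ not exact}}q_j+\sum_{j>j_0+w^2}q_j .$$

**Lemma 10** *We have $\|Z1_G\|_\rho=o(\varepsilon)$. In Problem II also $E_\theta Z1_G=o(\varepsilon^{g_s(\kappa)})$.*

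*Proof.* On $G$, all blocks occurring in $Z$ have $\mu_j\le3\ell$, by Lemma 6(ii) or (17). Hence (16) and Lemma 6(iii) give
$$V_j(\alpha)\le C\ell\,\varepsilon^{2r_{s_j}(\alpha)},\qquad\alpha\in K.\tag{19}$$

Let $j$ be far. Bound $Y_j$ by the contribution of the block to $Q_{\bar\kappa}(\theta^*)$. By (19) and (6), this gives $Y_j\le e^{C\sqrt\ell}\varepsilon^b$, with $b=2r_{s_j}(\bar\kappa)$ if the block is kept and $b=b_{s_j}(\kappa_j)$ if it is moved. By Lemma 9, each of these events, intersected with $G$, has probability at most $\varepsilon^{D(b)}e^{-\ell/(5w^2)}$ for the corresponding $b$.

Now $b+D(b)/\rho\ge1$, and in Problem II also $b+D(b)\ge2$. Since $\sqrt\ell=o(\ell/w^2)$, the sum over far blocks has norm $o(\varepsilon)$ on $G$. In Problem II its mean on $G$ is $o(\varepsilon^2)$.

Let $j\in\mathcal U$. By (19) and (5),
$$Y_j\le C\ell\,\varepsilon^{2r_{s_j}(\kappa_j)+(\kappa_j-\kappa)m_{s_j}(\kappa_j)}e^{-2(\kappa_j-\kappa)\sqrt\ell}\le\varepsilon^{a_{s_j}(\kappa)}e^{-\sqrt\ell/C}.$$
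The minimality of $\kappa_j$ gives $s_j>2\kappa+1/4$, so $a_{s_j}(\kappa)\ge1$. In Problem II, Lemma 6(iv) also gives $a_{s_j}(\kappa)\ge g_{s_j}(\kappa)\ge g_s(\kappa)$. Summation over at most $J+1$ blocks finishes the proof. □

**Lemma 11** *Let $d=d_\varepsilon\in[0,w]$ be nonrandom. Suppose that every central block with $T_j>\lambda(d)$ is exact. Then*
$$\|X1_G\|_\rho\le(1+o(1))\Psi(d)+o(\psi).$$

*Proof.* By Lemma 6(i), the blocks $j>j_0+w^2$ contribute at most $Ce^{-2(s-\kappa)w}\psi=o(\psi)$. By (17), (15) and Lemma 6(iii), the norm of the contribution of the low blocks is at most
$$C\sqrt{w\ell}\sum_{j<j_0-w^2}n_j^{2\kappa}\sigma_j\le Cw^{3/2}e^{-w/2}\psi=o(\psi).$$

Let $\mathcal C$ be the set of central blocks. It contributes nothing unless some $j\in\mathcal C$ is not exact. In that case $T_j\le\lambda(d)$. Since $\mathcal C\subset W_j$, (16) gives
$$(1-1/\ell)\,|\mu|_{\mathcal C}\le\lambda(d)+|\xi|_{\mathcal C}+1.\tag{20}$$
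Let $f=\tau_k/|B_k|$ on $[n_k,n_{k+1})$ for $k\in\mathcal C$, and $f=0$ elsewhere. Then $\int f^2=2\varepsilon^4|\mu|_{\mathcal C}^2$. Jensen's inequality and $n_{k+1}\sim n_k$ give $\|x^{2s+1}f\|_{L^u(dx/x)}\le(1+o(1))L$. Theorem 4 now yields
$$\sum_{k\in\mathcal C}q_k\le(1+o(1))\int x^{2\kappa}f\le(1+o(1))\,c_{\kappa,s,p}L^{1-r}\big(\sqrt2\,\varepsilon^2|\mu|_{\mathcal C}\big)^r .$$
Insert (20), and use $0<r<1$ and $\big\||\xi|_{\mathcal C}\big\|_\rho\le Cw^2=o(\sqrt\ell)$. □

**Lemma 12** *Let $U=2\varepsilon\sum_{i<n_0}i^{2\kappa}\theta_iz_i$. For $d$ as in Lemma 11,*
$$\|Q_\kappa(\theta^*)-Q_\kappa(\theta)-U\|_\rho\le(1+o(1))\Psi(d)+o(\psi+\varepsilon).$$
*If $s\le2\kappa+1/4$, then $\varepsilon+\|U\|_\rho=o(\psi)$.*

*Proof.* By (18),
$$|Q_\kappa(\theta^*)-Q_\kappa(\theta)-U|\le\varepsilon^2\sum_{i<n_0}i^{2\kappa}z_i^2+Z+X+\sum_{j\le j_1}|V_j(\kappa)-q_j| .$$
The first term has norm $\varepsilon^{2-o(1)}$. Lemmas 10 and 11 bound the next two on $G$. By Lemma 7, (15) and Lemma 6(i), the last term has norm at most
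$$C\sum_{j\le j_1}n_j^{2\kappa}\sigma_j+C\varepsilon\sum_{j\le j_1}n_j^{2\kappa-s}.$$
The first part is $o(\psi)$ by Lemma 6(iii). If $s>2\kappa$, the second part is $O(w\varepsilon n_0^{2\kappa-s})=o(\varepsilon)$. If $s\le2\kappa$, it is at most
$$\ell^2\varepsilon N^{2\kappa-s}=\ell^2(\ell N)^{-1/4}\psi=o(\psi).$$

Finally, $\|U\|_\rho\le C\varepsilon n_0^\kappa=\varepsilon^{1-o(1)}$, which is $o(\psi)$ for $s<2\kappa+1/4$. For $s=2\kappa+1/4$ we have $\psi=\varepsilon\ell^{1/4}$, and $\|U\|_\rho\le C\varepsilon$ by Lemma 6(i) with $\alpha=2\kappa$. □

### 4.4 Lower bound in Theorem 1

We use random signs and a change of measure, in the tradition of Brown and Low (1996) and Efromovich and Low (1996a). The new step is to apply (2) before changing the measure. In this section $\varepsilon$ may be restricted to any sequence tending to zero.

**Lemma 13** *Let $d>0$ and $0<\eta<1/3$, and suppose that*
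$$\mathcal R_\kappa(\hat\theta,\Theta)\le(1-3\eta)\Psi(d).\tag{21}$$
*There is a mixture $\bar P$ of laws $P_\theta$, with each $\theta\in\Theta$ supported in $[N/C,CN]$, such that*

*(i) $\bar P(Q_\kappa(\hat\theta)>\eta\Psi(d))\ge\eta$;*

*(ii) if events $A_\varepsilon$ satisfy $\liminf\bar P(A_\varepsilon)>0$, then $P_0(A_\varepsilon)\ge\varepsilon^{d+o(1)}$.*

*Proof.* Take the extremal function for $\Omega_1(1)$. Restrict it to a large compact subinterval of $(0,\infty)$, multiply it by a number slightly below one, and call the result $f$. Put
$$\gamma=2\varepsilon^2\sqrt{d\ell},\qquad N'=(L/\gamma)^{2/(4s+1)},\qquad \bar\theta_i^2=\gamma N'^{-1/2}f(i/N').$$
By the convergence of Riemann sums, $f$ can be chosen so that for small $\varepsilon$
$$\bar\theta\in\Theta,\qquad \sum\bar\theta_i^4\le\gamma^2,\qquad Q_\kappa(\bar\theta)\ge(1-\eta)\Psi(d).$$
Give the coordinates of $\bar\theta$ independent random signs, and let $\bar P$ be the resulting mixture. Markov's inequality gives
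$$\bar P(Q_\kappa(\hat\theta)\le\eta\Psi(d))\le\frac{1-3\eta}{1-2\eta}\le1-\eta,$$
which is (i).

Let $t_i=\bar\theta_i^2/\varepsilon^2$. Then $\max t_i\to0$ and $\sum t_i^2\le4d\ell$. Under $P_0$,
$$\Lambda:=\frac{d\bar P}{dP_0}=\prod_i(1+\zeta_i),\qquad \zeta_i=e^{-t_i/2}\cosh(\sqrt{t_i}\,z_i)-1.$$
Here $E_0\zeta_i=0$, $E_0\zeta_i^2=\cosh t_i-1$ and $|\zeta_i|\le t_i\cosh z_i$. Fix $0<h<1$. For $x\ge-1$,
$$(1+x)^{1+h}\le1+(1+h)x+h(1+h)x^2/2+C|x|^3.$$
Consequently
$$E_0\Lambda^{1+h}\le\exp\Big\{\sum_i\big(h(1+h)t_i^2/4+Ct_i^3\big)\Big\}\le\varepsilon^{-h(1+h)d-o(1)}.$$
By Hölder's inequality, $\bar P(A_\varepsilon)^{1+h}\le P_0(A_\varepsilon)^hE_0\Lambda^{1+h}$. Thus $P_0(A_\varepsilon)\ge\varepsilon^{(1+h)d+o(1)}$. Let $h\downarrow0$. □

**Lemma 14** *Assume (21), and let $\bar E$ be expectation under $\bar P$.*

*(i) Let $\alpha<\kappa\le\beta$ and $\bar EQ_\alpha(\hat\theta)\le\varepsilon^{a-o(1)}$ for some real $a$. Define $b$ by the formula in (13). Then $\bar P(Q_\beta(\hat\theta)\ge\varepsilon^{b+o(1)})\ge\eta/2$.*

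*(ii) Let $\hat\theta\in\mathcal A(K)$, where $K$ need not be finite. If $\beta\in K$, $b<2$ and $\limsup\bar P(Q_\beta(\hat\theta)\ge\varepsilon^{b+o(1)})>0$, then $d\ge D(b)$.*

*Proof.* By Markov's inequality and Lemma 13(i), the bounds
$$Q_\kappa(\hat\theta)>\eta\Psi(d)=\varepsilon^{2r+o(1)},\qquad Q_\alpha(\hat\theta)\le(2/\eta)\,\varepsilon^{a-o(1)}$$
hold together with $\bar P$-probability at least $\eta/2$. Now (2) gives (i).

For (ii), Lemma 13(ii) gives along a subsequence
$$\|Q_\beta(\hat\theta)\|_{\rho,0}\ge\varepsilon^{b+d/\rho+o(1)},\qquad E_0Q_\beta(\hat\theta)\ge\varepsilon^{b+d+o(1)}.$$
The zero sequence belongs to every body. Hence (3) gives $b+d/\rho\ge1$. In Problem II, (4) gives $b+d\ge\sup_{s'}g_{s'}(\beta)=2$. □

*Proof of (11).* If (11) fails, then (21) holds along a sequence for some $\eta$ and some $0<d<d_s(\kappa)$. We claim that
$$\bar P\big(Q_{\bar\kappa}(\hat\theta)\ge\varepsilon^{b_s(\kappa)+o(1)}\big)\ge\eta/2.\tag{22}$$
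If $\kappa=\min K$, this follows from $Q_{\bar\kappa}\ge Q_\kappa$ and Lemma 13(i).

Otherwise let $\alpha$ attain the maximum in (5). Since $2r\le1$, we have $a_s(\alpha)\ge2r$, so the positive part in (5) can be dropped. By Lemma 6(i), the signals in the mixture satisfy $Q_\alpha(\theta)\le\varepsilon^{2r_s(\alpha)-o(1)}$. Together with (3) this gives $\bar EQ_\alpha(\hat\theta)\le\varepsilon^{\min\{2r_s(\alpha),1\}-o(1)}$. In Problem II we also use (4) and
$$Q_\alpha(\hat\theta)\le2Q_\alpha(\hat\theta-\theta)+2Q_\alpha(\theta).$$
In both problems we obtain $\bar EQ_\alpha(\hat\theta)\le\varepsilon^{a_s(\alpha)-o(1)}$. Lemma 14(i) with $\beta=\bar\kappa$ gives (22).

By (22) and Lemma 14(ii), $d\ge D(b_s(\kappa))=d_s(\kappa)$. This is a contradiction. □

### 4.5 Finishing the proof of Theorem 1

By Lemma 12, (10) follows once the assumption of Lemma 11 is verified with $d=d_s(\kappa)+o(1)$. By (7) there are two cases.

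Suppose $m_s(\kappa)=8/(4s+1)$. Then $b_s(\kappa)=2r_s(\bar\kappa)$. By Lemma 6(iv), the threshold for keeping a central block is $\lambda(d_s(\kappa)+o(1))$, as required.

Suppose $m_s(\kappa)<8/(4s+1)$. Then every $\alpha\in K$ with $\alpha<\kappa$ satisfies $s>2\alpha+1/4$. Indeed, otherwise $a_s(\alpha)=2r_s(\alpha)$, and the ratio in (5) equals $8/(4s+1)$. By Lemma 6(iv), all central blocks therefore have $\kappa_j=\kappa<s_j$. They are movable, because
$$\frac{\log M_j}{\ell}\to\frac{m_s(\kappa)}2<\frac4{4s+1}=\lim\frac{\log n_j}{\ell}.$$
A central block with $T_j>\lambda(d_{s_j}(\kappa))$ is thus kept or moved, and in either case it is exact. Since $d_{s_j}(\kappa)\to d_s(\kappa)$, Theorem 1 is proved. □

## A Proof of Theorem 2

The assumption of Lemma 11 always holds with $d=w$. Hence Lemma 12 gives (3) for all $s>\kappa$. If $s>2\kappa+1/4$, then $\Psi(w)=o(\varepsilon)$. In that case Lemma 6(i) also gives $\sum_{i\ge n_0}i^{4\kappa}\theta_i^2\to0$ uniformly. This proves (12).

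Consider Problem II, and put $g=g_s(\kappa)$ and $N_*=\varepsilon^{-2/(2s+1)}$. Then
$$\varepsilon^2N_*^{2\kappa+1}=N_*^{2(\kappa-s)}=\varepsilon^g,\qquad n_0<N_*<N.$$
Since $(\sqrt{x+y}-\sqrt x)^2\le y$, definition (8) gives
$$Q_\kappa(\theta^*-\theta)\le2Q_\kappa(\check\theta-\theta)+2\sum_{j\text{ moved}}Y_j .$$

We work on $G$. On a kept block, Lemma 7 gives
$$\sum_{i\in B_j}(\check\theta_i-\theta_i)^2\le2\varepsilon^2\sum_{i\in B_j}(1+z_i^2).$$
On any other block with $j\le J$, the left side equals $\tau_j\le3\ell\sigma_j\le\varepsilon^2|B_j|$, by (17). So the coordinates $i<n_0$ and the blocks with $n_j\le N_*$ contribute $O(\varepsilon^g)$ to the mean of $Q_\kappa(\check\theta-\theta)1_G$. By Lemma 6(i), the other coordinates contribute at most $C\varepsilon^g$ plus twice the sum of $Y_j$ over the kept blocks with $n_j>N_*$.

It remains to sum $Y_j$ over these kept blocks and over all moved blocks. Lemma 10 covers the far blocks and those in $\mathcal U$. For the others, (16)–(18) give
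$$Y_j\le Cq_j1\{n_j>N_*\}+C\ell\,n_j^{2\kappa}\sigma_j .$$
By Lemma 6, the sum over $j\le j_1$ is at most $C\varepsilon^g+\ell\psi$. This is $O(\varepsilon^g)$, because $g<2r$. □

## B Proof of Theorem 3

(i) For every $d'>d$, condition (21) holds with $d'$ in place of $d$ and some $\eta$. As in the proof of (11), $\bar EQ_\alpha(\hat\theta)\le\varepsilon^{a-o(1)}$. Lemmas 14(i) and 13(ii) give
$$P_0\big(Q_\beta(\hat\theta)\ge\varepsilon^{b+o(1)}\big)\ge\varepsilon^{d'+o(1)}.$$
Let $d'\downarrow d$.

(ii) Suppose that $\mathcal R_\kappa(\hat\theta,\Theta)/\psi$ is bounded along a sequence. Then (21) holds along it for some $d$ and $\eta$. Take $\alpha\in K$ with $\alpha<\kappa$. We have $a=\min\{2r_s(\alpha),1\}>2r$, and again $\bar EQ_\alpha(\hat\theta)\le\varepsilon^{a-o(1)}$. Lemma 14 gives $d\ge\rho(1-b)$ for every $\beta>\kappa$ in $K$. But $b\to-\infty$ as $\beta\to\infty$, a contradiction.

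(iii) Let $d_\varepsilon=\min\{\omega_\varepsilon,w\}$. In the construction of Section 2.1, keep block $j\le J$ if $T_j>\lambda(d_\varepsilon)$, and delete it otherwise. This estimator does not depend on any order.

Fix $\kappa\ge0$, and read Sections 4.1–4.3 and Appendix A with $K=\{\kappa\}$, the function $D$ of Problem II, and no moved blocks. Those arguments use only that the threshold for keeping block $j$ lies between $\lambda(D(2r_{s_j}(\kappa)))$ and $\lambda(w)$. By (7), this holds for all $j\le J$ when $\varepsilon$ is small. So (3) and (4) hold for every $\kappa$. For $s\le2\kappa+1/4$, Lemma 12 with $d=d_\varepsilon$ bounds the risk by $Cd_\varepsilon^{r/2}\psi=o(\omega_\varepsilon\psi)$. □

## C Proof of Theorem 5

Condition (21) holds for all small $\varepsilon$, with some $\eta$ and some $0<d<\bar d$. Let
$$A=\Big\{\sum_{i>N^{1-h}}i^{2\kappa}\hat\theta_i^2\ge\eta\Psi(d)/2\Big\}.$$
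On $A$ we have $Q_{\bar\kappa}(\hat\theta)\ge\varepsilon^{b+o(1)}$, where
$$b=2r_s(\bar\kappa)+\frac{8h(\bar\kappa-\kappa)}{4s+1}.$$
For small $h$ we have $D(b)>d$, so Lemma 14(ii) gives $\bar P(A)\to0$. By Lemma 13(i), for small $\varepsilon$,
$$\bar P\Big(\sum_{i\le N^{1-h}}i^{2\kappa}\hat\theta_i^2\ge\eta\Psi(d)/2\Big)\ge\eta/2.$$
The same bound holds under at least one of the laws in the mixture, and its signal vanishes for $i<N/C$. Since $\Psi(d)/\psi$ is a positive constant, the theorem follows for every sufficiently small $h$. □
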